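# Synchronization Times of Resetting Algorithms for Pulse-Coupled Oscillators over Rooted Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long stochastic resetting algorithms need to synchronize $N$ pulse-coupled oscillators with a common period and instantaneous pulses over a rooted digraph. Javed, Poveda and Chen proved almost sure synchronization for their binary algorithm, with an estimate that gives $e^{O(N^4)}$ periods in expectation. We determine the true worst case, for a fixed transmission probability in $(0,1)$ and thresholds in $(0,1)$ bounded away from zero. It is $e^{\Theta(N^2)}$ if the next agent to fire is chosen before its coins are drawn, and $e^{\Theta(N^3)}$ over all solutions of the hybrid model. We then give a modified algorithm with two extra bits per agent and network-independent parameters, including a common refractory time of at most a third of the period. It renders synchrony uniformly globally asymptotically stable in probability on every rooted digraph. For its nominal solutions, which do not look ahead at coins and use a fixed tie rule, the expected synchronization time from every initial state is $O(N|\mathcal E|\log N)$ periods, where $\mathcal E$ is the edge set. On bidirectional graphs it is $O(N\log N)$.

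## 1 Introduction

Consider $N$ pulse-coupled oscillators (PCOs), or agents, placed on the vertices of a digraph $\mathcal G=(\mathcal V,\mathcal E)$. With time measured in periods, the phase of agent $i$ obeys

$$\tau_i\in[0,1)\implies\dot\tau_i=1,\qquad \tau_i=1\implies\tau_i^+=0. \tag{1}$$

The reset in (1) is called a firing. In the *binary resetting algorithm* of Javed, Poveda and Chen [1], a firing agent sends a pulse along each outgoing edge independently with probability $p$. A recipient $j$ compares its phase with a threshold $r_j\in(0,1]$:

$$\tau_j^+\in\begin{cases}\{0\},&\tau_j<r_j,\\ \{0,1\},&\tau_j=r_j,\\ \{1\},&\tau_j>r_j.\end{cases} \tag{2}$$

Without randomness, this rule synchronizes strongly connected networks whose thresholds are below $1/N$ [3], but it fails on some rooted digraphs [1, Prop. 3]. The main stochastic result of [1], its Theorem 3, removes both restrictions. For $p\in(0,1)$ and rooted $\mathcal G$, synchrony is uniformly globally asymptotically stable in probability (UGASp), and the synchronization time $\mathbf T$ satisfies

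$$\mathbb P\big(\mathbf T>n(\operatorname{dep}(\mathcal G)+1)\big)\le\rho^n,\qquad 1-\rho=\big(p^{N-1}(1-p)^{|\mathcal E|-N+1}\big)^{\operatorname{dep}(\mathcal G)N/\underline r}. \tag{3}$$

Here $\underline r=\min_i r_i$, and $\operatorname{dep}(\mathcal G)$ is the largest depth of a directed spanning tree. The parameters are thus scalable, but the resulting worst-case bound on $\mathbb E\mathbf T$ is $e^{O(N^4)}$.

The same authors later treated vertex-triggering, in which one coin governs all outgoing edges of an agent [2]. That proof also waits for an exponentially unlikely string of random digraphs. Other stochastic phase rules synchronize almost surely on undirected or strongly connected networks [4, 5]. Time bounds are available for undirected trees and, through an auxiliary spanning tree construction, for undirected graphs [6]. In a round-based model, no deterministic algorithm with bounded memory synchronizes all strongly connected networks from all states [7]. We know of no earlier polynomial bound on all rooted digraphs for a resetting algorithm with network-independent parameters and a bounded pulse rate.

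Our contributions are the following.

1. Theorem 1 improves (3) under the same hypotheses. For fixed $p$ and $\underline r$, the worst-case exponent drops from $N^4$ to $N^3$. It drops to $N^2$ for *local* solutions, in which the next agent to fire is chosen before its coins are drawn.
2. Theorem 2 shows that both orders are optimal when the thresholds lie in $(0,1)$. On one digraph, no tuning of $p$ and of these thresholds gives a subexponential time.
3. Theorem 3 shows that a three-mode *relay algorithm* keeps UGASp and network-independent parameters, while its nominal solutions satisfy a bound of the form (3) with $\rho=1/2$ and a polynomial time window. The agents must share one threshold $r\le1/3$.

The relay algorithm borrows several ideas. Random initiation, certain relaying, a refractory time and the suppression of agents that relay all appear in the leader election protocol of Vacus and Ziccardi [8]. That protocol runs in synchronous rounds on undirected graphs from a prescribed initial state. Our Lemma 3 is a one-sided, directed analogue of the pulse-counting identities in [8] and in the theory of excitable media [9]. Thinning a set of transmitters by repeated coin tosses goes back at least to [10]. The new difficulty is that suppressed agents must become active again, since the initial state is arbitrary. Lemmas 5 and 6 control these reactivations.

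Section 2 collects preliminaries. Sections 3 and 4 treat the binary and relay algorithms, and Section 5 concludes.

**Notations.** We write $|S|$ for the cardinality of a set, $|x|_{\mathcal A}$ for the Euclidean distance from $x$ to $\mathcal A$, and $1_N$ for the all-ones vector. Throughout, $N\ge2$ and $p\in(0,1)$.

## 2 Preliminaries

### 2.1 Notions from Graph Theory

Digraphs are simple, and an edge $(i,j)$ carries pulses from $i$ to $j$. A *root* is a vertex with a path to every other vertex, and a digraph with a root is *rooted*. A digraph is *bidirectional* if the reverse of each edge is an edge. For $S\subseteq\mathcal V$, let $d(S)$ be the sum of the in-degrees of the vertices in $S$.

For a strong component $\mathcal C$, let $\Lambda_{\mathcal C}$ be one plus the least total length of a family of directed cycles covering all edges inside $\mathcal C$. Put $\Lambda=\sum_{\mathcal C}\Lambda_{\mathcal C}$. Using one cycle per edge gives

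$$\Lambda\le N(|\mathcal E|+1)\le N^3. \tag{4}$$

If $\mathcal G$ is acyclic, then $\Lambda=N$.

### 2.2 Hybrid Systems with Random Inputs

Both algorithms are stochastic hybrid dynamical systems in the sense of [1, 11]. The phases flow by $\dot\tau=1_N$ in $[0,1]^N$. When $\max_i\tau_i=1$, the state jumps by an inclusion $x^+\in G(x,v)$. Each jump uses a new input $v$ with independent Bernoulli$(p)$ entries. Such a system is *well posed* if every $G(\cdot,v)$ is bounded, has a closed graph, and is nonempty on the jump set.

A *solution* means a maximal random solution. In particular, everything before jump $k+1$ is determined by the first $k$ inputs. Given the past at a stopping time, the continuation of a solution is again a solution. The same holds within the subclasses of solutions defined below.

**Lemma 1.** *Before each of a bounded number of jumps, prescribe some entries of the next input, as a function of the past. Suppose that, whenever all prescriptions are met, at most $a$ ones and $b$ zeros are prescribed in total. Then all are met with probability at least $p^a(1-p)^b$.*

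**Proof:** Take the indicator that the first $k$ prescriptions are met, and divide it by the product of their conditional probabilities. This is a martingale of mean one. Its final value is at most $p^{-a}(1-p)^{-b}$ on the event in question and zero elsewhere. ∎

### 2.3 Synchronization and Stability Notions

The synchronization set is $\mathcal A_s=([0,1]\cdot1_N)\cup\{0,1\}^N$, and $\mathbf T$ is the first time at which $\tau\in\mathcal A_s$.

The *offset* of agent $i$ at time $t$ is $t-\tau_i \bmod 1$. Offsets are constant during flows, and they all agree exactly when $\tau\in\mathcal A_s$. In both algorithms, an agent changes its offset only by copying that of an agent with a path to it. So the set of offsets never grows, and a group of agents with a common offset and no incoming edges keeps that offset.

Our state spaces are compact. UGASp of a compact set $\mathcal A$ [1, Def. 3] therefore amounts to two conditions for all $\varepsilon,\eta>0$:

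- Solutions starting close enough to $\mathcal A$ stay $\varepsilon$-close to it with probability at least $1-\eta$.
- There is a $\gamma$ such that every solution, with probability at least $1-\eta$, is $\varepsilon$-close to $\mathcal A$ whenever the elapsed time plus the number of jumps is at least $\gamma$.

## 3 The Binary Resetting Algorithm

### 3.1 Stochastic Hybrid Model

We use the model of [1]. The input $v$ has one entry per edge. At a jump, one agent $i$ with $\tau_i=1$ is reset to $0$, and each out-neighbor $j$ with $v_{ij}=1$ applies (2). Consecutive firings of an agent are at least $\underline r$ apart.

When several phases equal $1$, the model allows the choice of $i$ to depend on the current input. We call a solution **local** if this choice depends only on earlier inputs. This is the case when each agent tosses its coins as it fires.

### 3.2 An Improved Convergence Rate

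**Theorem 1.** *Let $\mathcal G$ be rooted, $r\in(0,1]^N$ and $\kappa=\lceil1/\underline r\rceil$. Let $(L,w)$ be either $(5N,\,11N^2)$ or $(\operatorname{dep}(\mathcal G),\,\operatorname{dep}(\mathcal G)|\mathcal E|)$, and put $\alpha=\big(p(1-p)^{2\kappa}\big)^w$. For every initial condition and every integer $n\ge1$,*

$$\mathbb P(\mathbf T>nL)\le\begin{cases}(1-\alpha)^n&\text{for every local solution},\\ (1-\alpha^N)^n&\text{for every solution}.\end{cases}$$

Instead of prescribing the whole random digraph, we protect only a moving set of agents. A *sweep* of length $\ell$ is a sequence of sets $S_0,\dots,S_\ell$ such that $S_0=\{o\}$ for a root $o$, $S_\ell=\mathcal V$, and every vertex of $S_{k+1}\setminus S_k$ has an in-neighbor in $S_k$. The sets need not increase. The *weight* of the sweep is $\sum_k d(S_k)$.

**Lemma 2.** *For either pair $(L,w)$ in Theorem 1, there is a sweep of length at most $L$ and weight at most $w$.*

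**Proof:** Fix a directed spanning tree with root $o$. For the first pair, we construct the sweep backward from $\mathcal V$.

Given a set $Z\ni o$, a *$Z$-step* transforms a set $S$ as follows. Let $\Delta$ be the largest number of out-neighbors that any vertex has in $S$. If $\Delta\ge3$, pick a vertex attaining this number and map those $\Delta$ out-neighbors to it. Call this a *merge*. Map each remaining vertex of $S$ to itself if it is in $Z$, and to its tree parent otherwise. The image $S'$ satisfies

$$d(S)\le N\Delta\le N\big(2+|S|-|S'|\big). \tag{5}$$

For $a=1,\dots,A:=\lceil\log_2N\rceil+1$, divide the vertices into $2^a$ possibly empty classes by depth modulo $2^a$. Let $Z_a$ consist of $o$ and a smallest class, a standard device for constructing dominating sets (cf. [12]). Then $|Z_a|\le1+N/2^a$, and every vertex reaches $Z_a$ in at most $\min\{2^a,N\}$ moves to a parent.

Stage $a$ consists of $\min\{2^a,N\}$ consecutive $Z_a$-steps. Let $\mu$ be its number of merges and $s_a$ the size of the resulting set, with $s_0=N$. Each merge reduces the size by at least two, so $s_a\le s_{a-1}-2\mu$.

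Now follow each vertex through the stage. Those that take part in no merge end in $Z_a$, and those with the same last merge end at the same vertex. Hence $s_a\le|Z_a|+\mu$. Eliminating $\mu$ gives

$$3(s_a-1)\le(s_{a-1}-1)+2N/2^a.$$

By induction, $s_a-1<2N/2^a$, so $s_A=1$. The stages take fewer than $4N$ steps, and at most $N$ further $\{o\}$-steps lead to $\{o\}$. Reversing the sequence gives a sweep of length $\ell\le5N$. By (5) and $d(\{o\})\le N$, its weight is at most $N(2\ell+N)\le11N^2$.

For the second pair, let $S_k$ contain the vertices of depth at most $k$, and let $\ell\le\operatorname{dep}(\mathcal G)$ be the depth of the tree. Here and above, the sum defining the weight needs to run only over $k<\ell$, and we adopt that convention. Each term is at most $|\mathcal E|$, which gives the bound. ∎

We also record that both sweeps satisfy

$$\sum_{k<\ell}|S_{k+1}\setminus S_k|\le w. \tag{6}$$

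Indeed, the sum is at most $5N^2$ for the first sweep and equals $N-1\le|\mathcal E|$ for the second.

**Proof of Theorem 1:** Take the sweep from Lemma 2. For each $j\in S_{k+1}\setminus S_k$, select one edge from $S_k$ to $j$. Put $t_k=k+1-\tau_o(0)$. Round $0$ is the interval $[0,t_0]$, and round $k$ is $(t_{k-1},t_k]$ for $1\le k<\ell$.

At every jump of round $k$, prescribe $0$ for all edges ending in $S_k$. At jumps at time $t_k$, also prescribe $1$ for the selected edges into $S_{k+1}\setminus S_k$. For a local solution, make these prescriptions only on edges leaving the firing agent, which is known in advance.

Suppose all prescriptions are met. We claim that every agent in $S_k$ fires at $t_k$. This holds for $k=0$, since $o$ receives no pulse in round $0$. If it holds for $k$, then every agent in $S_{k+1}$ fires or receives a pulse at $t_k$, so its phase is $0$ when flow resumes. If $k+1<\ell$, it receives no pulse in round $k+1$ and fires at $t_{k+1}$. This proves the claim, and the last round gives $\mathbf T\le t_{\ell-1}\le L$.

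An agent fires at most once per instant and at most $\kappa+1\le2\kappa$ times per round. By Lemma 2 and (6), for a local solution we have prescribed at most $2\kappa w$ zeros and $w$ ones. For a general solution, both bounds are multiplied by $N$. Lemma 1 gives $\mathbb P(\mathbf T\le L)\ge\alpha$ and $\mathbb P(\mathbf T\le L)\ge\alpha^N$, respectively. Restarting at times $L,2L,\dots$ completes the proof. ∎

### 3.3 Matching Negative Results

Let $N\ge3$, $m=\lfloor(N-1)/2\rfloor$ and $h=N-1-m$. The digraph $\mathcal G_N$ consists of a path $z_0\to z_1\to\dots\to z_m$ and a set $H$ of $h$ further vertices. Each vertex of $H$ has an edge from $z_m$ and edges to all of $z_1,\dots,z_m$. The unique root is $z_0$.

**Theorem 2.** *For every $p\in(0,1)$ and $r\in(0,1)^N$, there is an initial condition on $\mathcal G_N$ with the following properties.*

*(a) Every local solution satisfies $\mathbb E\mathbf T\ge\frac12\max\{h,(1-p)^{-h}\}^m$.*

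*(b) If $\epsilon:=h(1-p)^{h(h-1)/2}\le1/16$, then some solution satisfies $\mathbb E\mathbf T\ge\frac14(4\epsilon)^{-m/2}$.*

**Proof:** Start $z_0$ at phase $0$ and all other agents at a phase $\delta\in(0,\underline r)$. Call offset $0$ *white* and offset $-\delta$ *black*. White agents fire at positive integer times $k$. Black agents then have phase $\delta$, so a pulse turns them white without making them fire. All black agents fire at the times $k-\delta$, and their recipients become black. Since $z_0$ stays white, synchronization requires white to reach $H$.

We will use that a bound $\mathbb P(\mathbf T\le t)\le\beta t$ for all $t\ge0$ implies $\mathbb E\mathbf T\ge1/(2\beta)$.

(a) Let $x_{j,k}$ be the probability that $z_j$ is white just before time $k$ and that all of $H$ has been black until then. Thus $x_{j,1}=0$ for $j\ge1$.

For the event defining $x_{j,k+1}$ to occur with $j\ge1$, either $z_j$ was white just before $k$, or it received a pulse from a white $z_{j-1}$ at time $k$. In addition, none of the $h$ agents in $H$ may send it a pulse at $k+1-\delta$. For a local solution, each firing uses fresh coins. With $q=(1-p)^h$, this gives

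$$x_{j,k+1}\le q\,(x_{j,k}+p\,x_{j-1,k}).$$

Taking suprema over $k$ yields $\sup_kx_{m,k}\le\lambda^{-m}$, where

$$\lambda=\frac{1-q}{pq}=\sum_{i=1}^h(1-p)^{-i}\ge\max\{h,(1-p)^{-h}\}.$$

Hence $\mathbb P(\mathbf T\le t)\le\sum_{k\le t}x_{m,k}\le t\lambda^{-m}$.

(b) As long as $H$ is black, let its agents fire first at each time $k-\delta$. At each of these $h$ jumps, the *target* is the white $z_j$ of largest index $j\ge1$, if there is one. Whenever the current input contains an edge to the target from an agent of $H$ that has not yet fired, choose such an agent.

With $i$ agents left to fire, the target is missed with probability $(1-p)^i$. Call the period *bad* if a target remains after the $h$ jumps and at most one of the jumps hit its target. Given the past, a period is bad with probability at most $\sum_{i=1}^h(1-p)^{h(h+1)/2-i}\le\epsilon$.

Let $Y_k$ be the largest index of a white path vertex just before time $k$. Then $Y_1=0$. Until $Y$ reaches $m$, we have $Y_{k+1}\le Y_k+1$, and $Y_{k+1}\le\max\{Y_k-1,0\}$ unless the period is bad.

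The last excursion from $0$ before $Y$ first reaches $m$ therefore lasts $\ell\ge m$ periods, more than half of them bad. A union bound over its end time, its length and its bad periods gives

$$\mathbb P(\mathbf T\le t)\le t\sum_{\ell\ge m}2^\ell\epsilon^{\ell/2}\le2t(4\epsilon)^{m/2}.\qquad∎$$

**Corollary 1.** *Fix $p,r_0\in(0,1)$ and let all thresholds lie in $[r_0,1)$. The supremum of $\mathbb E\mathbf T$ over rooted digraphs on $N$ vertices and initial conditions is $e^{\Theta(N^2)}$ for local solutions and $e^{\Theta(N^3)}$ for all solutions.*

**Proof:** Theorem 1 gives $\mathbb E\mathbf T\le L/\alpha$ and $\mathbb E\mathbf T\le L/\alpha^N$, respectively. Theorem 2 gives the lower bounds. ∎

**Remark 1.** The bound $h^m/2=e^{\Omega(N\log N)}$ in Theorem 2(a) holds even if $p$ and $r$ are tuned to the network. The proof of (a) uses independence only between different firings, so it also applies to local solutions of the vertex-triggering algorithm of [2].

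## 4 The Relay Resetting Algorithm

### 4.1 Well-Posed Stochastic Hybrid Model

From now on, $r\in(0,1/3]$ is a scalar shared by all agents. Agent $i$ stores a mode $\sigma_i\in\{\mathsf I,\mathsf R,\mathsf Q\}$, which records whether, at its last reset, it *initiated* a pulse, *relayed* one, or stayed *quiet*. It is **receptive** if $\sigma_i=\mathsf Q$ or $\tau_i\ge r$. Every pulse goes to all out-neighbors. There are two rules.

1. At phase $1$, an agent resets to $0$. If its mode is $\mathsf R$, it stays quiet. Otherwise it initiates a pulse with probability $p$ and stays quiet with probability $1-p$.
2. A receptive agent that receives a pulse relays it and resets to $0$. Other agents ignore the pulse.

Formally, modes are constant during flows and the input is $v\in\{0,1\}^N$. At a jump, a nonempty set $W\subseteq\{i:\tau_i=1\}$ is chosen. Let $I=\{i\in W:\sigma_i\ne\mathsf R,\ v_i=1\}$. Let $F\supseteq I$ be the set of agents reachable from $I$ along paths of receptive agents. Then

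$$(\tau_i,\sigma_i)^+=\begin{cases}(0,\mathsf I),&i\in I,\\ (0,\mathsf R),&i\in F\setminus I,\\ (0,\mathsf Q),&i\in W\setminus F,\\ (\tau_i,\sigma_i),&\text{otherwise}.\end{cases} \tag{7}$$

As in (2), we regularize ties: at each jump, an agent with $\sigma_i\neq\mathsf Q$ and $\tau_i=r$ may also be treated as not receptive. For fixed modes, input, $W$ and receptive set, the constraints on $\tau$ are closed and (7) is continuous. The jump map is a finite union of such maps, so the system is well posed.

A solution is **nominal** if $W$ depends only on earlier inputs and agents with $\tau_i=r$ are treated as receptive. Nominal solutions exist from every state. If no two initial phases differ by $r$ modulo $1$, then no tie ever occurs and the second requirement is automatic.

### 4.2 Global Synchronization in Polynomial Time

**Theorem 3.** *Let $\mathcal G$ be rooted, $p\in(0,1)$ and $r\in(0,1/3]$.*

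*(a) Every solution of the relay algorithm is complete and uniformly non-Zeno, and the pulses sent by any one agent are at least $r$ apart. The set $\mathcal A_s\times\{\mathsf I,\mathsf R,\mathsf Q\}^N$ is UGASp.*

*(b) Let $M=\lceil\log_{1/p}(2N)\rceil+7$ and $T^*=36M\Lambda/p^2$. For all initial phases and modes, every nominal solution satisfies*

$$\mathbb E\mathbf T\le T^*/2,\qquad\mathbb P(\mathbf T>nT^*)\le2^{-n}\quad(n=1,2,\dots).$$

*If $\mathcal G$ is bidirectional, then $\Lambda$ may be replaced by $2N$.*

**Remark 2.** The choice $p=1/2$, $r=1/3$ works for every rooted network. By (4), nominal solutions then have $\mathbb E\mathbf T=O(N|\mathcal E|\log N)$. In particular, they need $O(N^3\log N)$ periods on $\mathcal G_N$, where the binary algorithm with $p=1/2$ needs $e^{\Omega(N^2)}$.

We first prepare the proof of (b). Fix a nominal solution. The pair $(i,t)$ is an *emission* if $i\in F$ at some jump at time $t$, and an *initiation* if $i\in I$.

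It is convenient to draw certain coins early. Attach to each initiation an independent Bernoulli$(p)$ variable, and call the initiation *marked* if this variable is $1$. If the agent next belongs to $W$ without an intervening reset, use this variable as its input entry. Draw all other entries afresh.

Since $W$ is chosen first and each mark is used at most once, this does not change the law of the solution. The mark of an initiation at time $s$ can be used only at time $s+1$. Given the inputs so far, the unused marks are independent Bernoulli$(p)$ variables.

The following properties come directly from (7).

- **(P1)** Consecutive emissions of an agent are at least $r$ apart.
- **(P2)** If $i$ emits at $t\ge r$ and $(i,j)\in\mathcal E$, then $j$ emits in $(t-r,t]$.
- **(P3)** An agent emitting at $t$ is the end of a path of agents emitting at $t$, the first of which initiates.
- **(P4)** After a marked initiation at $s$, the agent emits again by time $s+1$.
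- **(P5)** If $i$ initiates at $t$ and has emitted in $(t-2,t)$, then its previous emission is a marked initiation at $t-1$.

For (P2), either $j$ is receptive and emits at $t$, or it emitted less than $r$ earlier. For (P5), only quiet resets occur between two emissions, so the gap is an integer and must equal $1$. An agent in mode $\mathsf R$ cannot initiate, so the previous emission was an initiation and its mark was used.

Put $B=M-6$, so that $Np^B\le p/2$. A *run starting at $s$* is a sequence of marked initiations of one agent at $s,s+1,\dots,s+B-1$. Given the past before time $u$, we have two estimates.

- **(P6)** Some run starts in $[u,u+1)$ with probability at most $p/2$.
- **(P7)** Any given agent emits in $(u,u+2]$ with probability at least $p$.

For (P6), such a run requires the first $B$ initiations of some agent from time $u$ on to be marked. For (P7), an agent that does not emit resets quietly twice, and at the second reset it is in mode $\mathsf Q$ and tosses a coin.

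Order the strong components so that edges between them point forward. The roots form the first component. Fix a component $\mathcal C$, and let $\mathcal U$ be the union of the earlier ones. **In Lemmas 3–7 we assume that the agents of $\mathcal U$ have a common offset $c$ at time $0$.** They then emit only at times in $c+\mathbb Z$. If $\mathcal U$ is empty, take this set of times to be empty.

Unless stated otherwise, emissions now refer to agents in $\mathcal C$. Let $\zeta\le\infty$ be the first time at which all of $\mathcal C$ emits.

An emission $(i,t')$ **answers** $(j,t)$ if $(i,j)\in\mathcal E$ and $t'\in[t,t+r)$. A time is **irregular** if it equals $\zeta$, or if some emission at that time is not answered by some in-neighbor in $\mathcal C$. The *windows* are the intervals $J_g=[g/3,(g+1)/3)$, for $g=0,1,\dots$.

**Lemma 3.** *At most $\Lambda_{\mathcal C}$ windows contain an irregular time. If $\mathcal G$ is bidirectional, at most $2N$ do.*

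**Proof:** Let $n_i(t)$ count the emissions of $i$ in $[0,t]$. For an edge $(i,j)$ in $\mathcal C$, let $u_{ij}(t)$ count the emissions of $j$ in $[0,t]$ that $i$ does not answer. By (P2), each emission of $i$ in $[r,t]$ answers an emission of $j$ in $[0,t]$. By (P1), different emissions of $i$ answer different emissions of $j$, and $i$ emits at most once in $[0,r)$. Therefore

$$u_{ij}(t)\le n_j(t)-n_i(t)+1.$$

Around a directed cycle, the right sides add up to its length. Sum over a cycle cover, let $t\to\infty$, and add one for $\zeta$. This proves the first claim.

In the bidirectional case, $\mathcal C=\mathcal V$. Call two neighbors *locked* from the first time $t\ge r$ at which neither has emitted in $(t-r,t)$. By (P1) and (P2), they emit at the same times from then on.

If $i$ does not answer $(j,t)$, then no chain of locked pairs joins $i$ to $j$ at time $t$, whereas $i$ and $j$ are locked at $t+r$. So the graph of locked pairs loses a component by time $t+r$. Times in distinct windows of the same parity are more than $r$ apart. Hence at most $N-1$ windows of each parity contain an unanswered emission, and one more window accounts for $\zeta$. ∎

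The **front** $\Phi(e)$ of an emission $e$ is the smallest set of emissions that contains $e$ and every answer to each of its members. Times do not decrease along a chain of answers. Write $e^+$ for the next emission of the same agent.

**Lemma 4.** *Let $e$ be an emission at time $t$, and let $t^+\le\infty$ be the time of $e^+$.*

*(a) For each $f\in\Phi(e)$, the emission $f^+$ does not occur before $t^+$.*

*(b) If a member of $\Phi(e^+)$ has time $z$, and $[t,z]$ contains no irregular time, then it equals $f^+$ for some $f\in\Phi(e)$.*

*(c) If $t<\zeta$ and $t$ is not irregular, then $\Phi(e)$ contains an emission with time in $(t,t+r)$ and an initiation with time in $[t,t+r)$.*

**Proof:** Let $f=(i,t')$ answer $e=(j,t)$. If $f^+$ occurs at time $s$, then $s\ge t+r$ by (P1). By (P2), $j$ emits in $(s-r,s]\subseteq(t,s]$, so $t^+\le s$. Induction along a chain of answers proves (a).

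In the same situation, $t'<t+r\le t^+\le s$. Thus $f^+$ is the first emission of $i$ at or after $t^+$. By (P1), if $i$ answers $e^+$, it does so with $f^+$.

To prove (b), follow a chain of answers from $e^+$ to the given member. Suppose its current term is $f^+$ with $f\in\Phi(e)$. The time of $f$ lies in $[t,z]$, so the next agent in the chain answers $f$, say by $f_1\in\Phi(e)$. By the preceding paragraph, the next term is $f_1^+$. This proves (b) by induction.

For (c), the agents $i$ with $(i,t)\in\Phi(e)$ form a nonempty proper subset of $\mathcal C$. Some edge enters this subset from the rest of $\mathcal C$, and the answer along that edge has time in $(t,t+r)$. Either this time or $t$ lies outside $c+\mathbb Z$. Apply (P3) to a member of $\Phi(e)$ at that time. The resulting path avoids $\mathcal U$, so it lies in $\mathcal C$, and each emission on it answers the next one. Its initiation therefore belongs to $\Phi(e)$. ∎

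Call an initiation $e$ at time $s$ **exposed** if $\Phi(e)$ contains no marked initiation with time in $(s,s+2r)$. The next lemma shows that a long silence produces an exposed initiation, and that marking an exposed initiation forces an irregular time.

**Lemma 5.** *(a) Suppose that an agent emits at a time $t\in[3,\zeta)$ and has not emitted in $(t-2,t)$. Then $[t-3,t]$ contains an irregular time or an exposed initiation.*

*(b) If an initiation at a time $s\le\zeta$ is both exposed and marked, then $[s,s+2]$ contains an irregular time.*

**Proof:** (a) Let $S\neq\emptyset$ be the set of agents in $\mathcal C$ with no emission in $(t-2,t)$. If $S=\mathcal C$, then (P2) and strong connectivity make all of $\mathcal C$ emit at $t$, contrary to $t<\zeta$. So some edge leads from $\mathcal C\setminus S$ into $S$.

By (P2), the head of this edge has an emission $e$ at a time $a\in(t-2-r,t-2]$. By (P1) and the definition of $S$, its next emission is no earlier than $t\ge a+2$. By Lemma 4(a) and (P4), $\Phi(e)$ contains no marked initiation before time $a+1$.

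If $a$ is irregular, we are done. Otherwise Lemma 4(c) gives an initiation $f\in\Phi(e)$ at a time $s\in[a,a+r)$. Since $\Phi(f)\subseteq\Phi(e)$ and $s+2r<a+3r\le a+1$, it is exposed.

(b) Let $e$ be the initiation, and suppose that $[s,s+2]$ contains no irregular time. Then $\zeta>s+2$. By (P4), $e^+$ occurs by time $s+1$.

Apply Lemma 4(c) repeatedly, starting from $e^+$. There are finitely many emissions in bounded time, so we reach a member of $\Phi(e^+)$ with time in $(s+1,s+1+r)$. One more application gives an initiation in $\Phi(e^+)$ at a time $z\in(s+1,s+1+2r)$.

By Lemma 4(b), this initiation is $f^+$ for some $f\in\Phi(e)$. The time of $f$ is at least $s>z-2$. By (P5), $f$ is a marked initiation at time $z-1\in(s,s+2r)$. This contradicts the assumption that $e$ is exposed. ∎

**Lemma 6.** *Let $X$ be the number of windows $J_g$ with $g/3\le\zeta$ that contain an exposed initiation. Then $\mathbb EX\le7\Lambda_{\mathcal C}/p$.*

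**Proof:** Fix $g$ and condition on all inputs used before time $g/3+1$. This determines whether $g/3\le\zeta$, and it determines all emissions and initiations before $g/3+1$. For an initiation at $s\in J_g$, we have $s+2r<g/3+1$, so the part of its front relevant to exposure is determined. The marks of initiations in $[g/3,g/3+1)$ have not been used, and remain independent Bernoulli$(p)$ variables.

Reveal these marks in reverse order of time. When we come to an initiation in $J_g$, the marks already revealed decide whether it is exposed. Stop at the first exposed one. Its own mark is still unrevealed and equals $1$ with probability $p$.

Let $X'$ count the windows with $g/3\le\zeta$ that contain an exposed and marked initiation. Summing over $g$ gives $\mathbb EX'\ge p\,\mathbb EX$.

If $J_g$ is counted by $X'$, then either $\zeta\in J_g$ or Lemma 5(b) applies. In both cases, one of $J_g,\dots,J_{g+6}$ contains an irregular time. Lemma 3 now gives $X'\le7\Lambda_{\mathcal C}$. ∎

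**Lemma 7.** *The expected time until the agents of $\mathcal U\cup\mathcal C$ have a common offset is at most $18M\Lambda_{\mathcal C}/p^2$.*

**Proof:** *Step 1: the component emits together.* Divide time into blocks $[b,b+M)$ with $b=0,M,2M,\dots$. Call a block *useful* if it contains an irregular time or a window counted by $X$. By Lemmas 3 and 6, the expected number of useful blocks is at most $8\Lambda_{\mathcal C}/p$.

Condition on the past before $b$, and suppose $\zeta\ge b$. By (P6) and (P7), with probability at least $p/2$ there is an emission in $(b+B+3,b+B+5]$ and no run starts in $[b+3,b+4)$. We show that the block is then useful.

We may assume that it contains no irregular time, so $\zeta\ge b+M$. Lemma 4(c) gives an initiation at a time $z\in(b+B+3,b+M)$. Choose $s\in[b+3,b+4)$ with $z-s$ an integer. Then $z-s\ge B$.

Apply (P5) backward from $z$. If we could continue down to $s$, a run would start at $s$. So the agent initiates at some $t\in[s+1,z]$ without having emitted in $(t-2,t)$. By Lemma 5(a), the block contains an exposed initiation and is useful. Consequently,

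$$\mathbb E\zeta\le M\sum_{k\ge0}\mathbb P(\zeta\ge kM)\le M\cdot\frac2p\cdot\frac{8\Lambda_{\mathcal C}}p=\frac{16M\Lambda_{\mathcal C}}{p^2}.$$

*Step 2: the component adopts the offset $c$.* From time $\zeta$ on, (P1), (P2) and strong connectivity force the agents of $\mathcal C$ to emit at the same times. They therefore share an offset. We are done if $\mathcal U$ is empty or this offset is $c$. Otherwise it can change only to $c$.

Consider an attempt that begins at a time $a\in\zeta+\{0,1,2,\dots\}$, while the offset is unchanged. Suppose that $\mathcal C$ keeps its offset and emits at each of $a+1,\dots,a+B+1$. By (P3), some agent of $\mathcal C$ initiates at $a+B+1$. By (P5), this agent has a run starting at $a+1$. So by (P6), with probability at least $1/2$, either $\mathcal C$ adopts $c$ by time $a+B+1$, or it resets quietly at one of these times. In the second case, let $a'$ be the first such time.

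Let $t\in(a',a'+1)$ be the next time in $c+\mathbb Z$, so that $t>1$. At time $t-1$, either all roots reset quietly or, by (P3), some root initiated. Hence some root arrives at time $t$ in a mode other than $\mathsf R$. This root either relays or tosses its coin, so it emits at $t$ with conditional probability at least $p$.

No agent of $\mathcal U\cup\mathcal C$ has emitted in $(t-r,t)$. If the root emits, (P2) therefore makes all of them emit at $t$, and $\mathcal C$ adopts $c$.

Each attempt thus succeeds within time $B+2$ with conditional probability at least $p/2$. Step 2 takes expected time at most $2(B+2)/p\le2M\Lambda_{\mathcal C}/p^2$, and the lemma follows. ∎

**Proof of Theorem 3:** (a) A solution can always flow or jump, and it stays in the state space. Phases reach $1$ only by flowing, so an agent belongs to $W$ at times at least $1$ apart. An interval of length $t$ therefore contains at most $N(t+1)$ jumps. This gives completeness and the uniform non-Zeno property. Property (P1) holds however ties are resolved.

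If $|\tau|_{\mathcal A_s}\le\delta<1/4$ initially, then the offsets lie on an arc of length $2\delta$, and they remain on it. At any later time, the phases are either within $2\delta$ of each other or all within $2\delta$ of $\{0,1\}$. Thus $|\tau|_{\mathcal A_s}\le2\delta\sqrt N$ surely, which proves stability.

For attractivity, prescribe $v=0$ at all jumps in $[0,1]$. Every agent is then in mode $\mathsf Q$. Fix a root $o$. At subsequent jumps, prescribe $v_o=1$ and all other entries $0$ until $o$ initiates, which happens by time $2$. Its pulse resets every agent.

At most $3N$ jumps are involved, so Lemma 1 gives $\mathbb P(\mathbf T\le2)\ge(p(1-p))^{3N^2}$ for every solution. Restarting, and using the bound on the number of jumps, gives uniform attractivity.

(b) Apply Lemma 7 to the components in order, restarting the solution each time a component has joined the earlier ones. Summing gives $\mathbb E\mathbf T\le18M\Lambda/p^2=T^*/2$. By Markov's inequality, $\mathbb P(\mathbf T>T^*)\le1/2$ from every state. Restarting at multiples of $T^*$ gives the tail bound.

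Finally, $\Lambda_{\mathcal C}$ entered the argument only as the bound in Lemma 3. It may therefore be replaced by $2N$ for a bidirectional graph. ∎

## 5 Conclusions

For fixed parameters in $(0,1)$, the worst-case expected synchronization time of the binary resetting algorithm on rooted digraphs is $e^{\Theta(N^2)}$ for local solutions and $e^{\Theta(N^3)}$ for all solutions. The relay algorithm brings this time down to a polynomial for nominal solutions, using three modes per agent and no knowledge of the network.

The polynomial bound relies on instantaneous relaying, a common refractory time and a consistent tie rule. For the remaining solutions of the regularized model, we have proved UGASp but no polynomial rate. Two questions remain open: whether the order $N|\mathcal E|\log N$ can be lowered, and whether some finite-mode rule achieves polynomial time with unequal refractory times.
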